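# Splitting the Data Prunes the Trees: An Oracle Inequality for Fully Grown Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests are usually grown to very small leaves and left unpruned. We show that a device of Denil, Matheson and de Freitas, dividing the data afresh into structure and estimation points for each tree, does the work of pruning. For uniform covariates, additive noise and every bounded regression function, a forest of fully grown greedy trees built in this way is nearly as accurate as the best pruning of one of its trees. The loss is polylogarithmic when each node examines polynomially many features. We also determine the price of sharing one division among all the trees. With the best tuning such a forest attains the square root of the oracle risk, and this cannot be improved. On one problem the untuned forest has risk $n^{-1+o(1)}$, while the best forest with a shared division has risk $n^{-1/2+o(1)}$.

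## 1 Introduction

A regression tree must be pruned or stopped, or it fits the noise. Breiman (2001) did neither and averaged many deep trees instead. The known rates for greedy forests do not explain why this works, because they restore a tuning parameter, either the depth or a small subsample size.

Denil et al. (2014) proposed a forest in which each tree uses a random half of the data to choose its splits and the other half to fit its leaves. The earlier model of Biau (2012) uses the same two halves for all trees. Denil et al. treated data splitting as the price of a consistency proof. In their experiments the two ways of doing it differed little on the larger data sets, and they left finite sample bounds and rates open.

We prove two results about this choice. Let $R^*$ be the risk of a single tree pruned by an oracle who knows the regression function.

- If the data are divided afresh for each tree and many features are examined, the unpruned forest has risk $R^*$ up to a small factor (Theorem 5). No sparsity, smoothness or impurity decrease condition is needed.
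- If the division is shared, a well chosen leaf size gives risk about $\sqrt{R^*}$. In general no choice of leaf size, number of candidate features and number of trees does better (Theorem 7).

Two mechanisms are at work. Trees that see different halves of the data rarely agree on splits caused by noise. Averaging over the halves also removes almost all of the high order dependence of the forest on the noise.

## 2 Related work

Consistency and rates for greedy forests were obtained by Scornet et al. (2015), Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Klusowski and Tian (2024). These papers control the variance by limiting the size of the trees or of the subsamples. Data splitting within each tree, now called honesty, underlies the theory of Wager and Athey (2018), who use subsamples of size $o(n)$. Bladt and Lemvig (2026) treat honest forests with growing leaves.

Most results on small leaves and full samples are negative. In fixed dimension, Lin and Jeon (2006) show that nonadaptive forests of this kind converge at best logarithmically. Arnould et al. (2023) prove a logarithmic rate for median forests, whose splits ignore the responses. Chetverikov et al. (2026) show that deep forests with one covariate are inconsistent.

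Oracle inequalities are known for explicitly pruned trees (Gey and Nédélec, 2005), and Xu et al. (2026) study how the stopping rule affects adaptivity. Mentch and Zhou (2020, 2022) argue that feature sampling and added noise features regularize a forest. We know of no earlier oracle inequality for unpruned greedy forests, and of no separation in rate between the two kinds of data splitting.

Several ideas in our proofs come from elsewhere. Bounding the variance by the overlap of two leaves goes back to Breiman (2004) and Biau (2012), and Mei et al. (2026) use it for population level greedy splits. That resampling damps high order terms is familiar from bagging (Buja and Stuetzle, 2006). The first step of Proposition 2 is a discrete form of the $L^2$ bound for the Skorokhod integral (Nualart, 2006). The instability of a maximizer under partial resampling is called chaos by Chatterjee (2014).

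## 3 Random Forests

A regression forest averages $M$ randomized trees fitted to the same data. We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^D$ and
$$Y=f(X)+\xi .$$
The function $f$ is bounded. The noise is independent of $X$, has mean zero and variance one, and is either Gaussian or bounded. Both $D$ and $f$ may depend on $n$. The risk of an estimator is $R(\hat f)=\mathbb E(\hat f(X)-f(X))^2$.

We write $\mu$ for Lebesgue measure and $f_A$ for the mean of $f$ on $A$. For a partition $P$, the function $\Pi_Pf$ equals $f_A$ on each $A\in P$. Put
$$L=\log(nD).$$
Constants $c,C>0$ depend only on a bound for $|f|$, the law of $\xi$ and the balance parameter $\alpha$ below. We take $n$ larger than such a constant.

## 4 Algorithm

### 4.1 Tree construction

Each index is placed in the structure set $S$ independently with probability $1/2$. The remaining points are estimation points. Each tree also has an independent random seed $Z$.

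We compare two forests. In the *tree level* forest $\hat f^{T}$, each tree draws its own $S$. In the *forest level* forest $\hat f^{F}$, all trees use the same $S$.

### 4.2 Leaf expansion

Each cell is offered at least $\lambda$ distinct coordinates, with between $1$ and $B\le n$ thresholds in each. Every threshold leaves at least a fraction $\alpha$ of the volume of the cell in each child. The candidates may depend on the cell, the seed and the covariates of the structure points, but on nothing else. This covers midpoint splits ($B=1$), as well as random thresholds, grids and exhaustive search over the central part of each side.

For a split $s$ of a cell $A$, let $\psi_s\in\mathbb R^n$ be the unit vector that is supported on the structure points in $A$, is constant on each child, sums to zero and is positive on the right child. Set $\psi_s=0$ if a child has no structure points. Let $\varphi_s\in L^2(\mu)$ be the corresponding unit function, defined with $\mu$ in place of the structure points.

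The split reduces the sum of squared errors by $\langle\psi_s,\mathbf Y\rangle^2$, where $\mathbf Y=(Y_i)_{i\le n}$. We write
$$\langle\psi_s,\mathbf Y\rangle=\theta_s+\zeta_s,\qquad \theta_s=\sum_i\psi_s(i)f(X_i),\qquad \zeta_s=\sum_i\psi_s(i)\xi_i .$$

We use the stopping rule of Denil et al. The tree takes the candidate with the largest reduction among those that leave at least $k$ estimation points in each child, and stops if there is none. Ties are broken in a fixed order.

### 4.3 Prediction

A tree predicts the mean response of the estimation points in the leaf of $x$, or zero if there are none. We write this prediction as $\sum_iw_i(x)Y_i$. The weights vanish on $S$ and depend on the noise only through $(\xi_i)_{i\in S}$.

Let $W_i(x)$ be the average of $w_i(x)$ over $(S,Z)$ for the tree level forest, and over $Z$ alone for the forest level forest. The trees are conditionally independent, and a single tree has risk at most $C$. The risk of a forest of $M$ trees therefore exceeds that of $\sum_iW_iY_i$ by an amount between $0$ and $C/M$.

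## 5 An oracle inequality

In this section we compare the tree level forest with the following benchmark.

**Definition 1.** The *oracle risk* is
$$R^*=\mathbb E\min_P\Big\{\|f-\Pi_Pf\|^2+\frac{|P|}{n}\Big\},$$
where $P$ ranges over the partitions obtained by pruning one tree grown with $k=1$.

The two terms are the squared bias of the pruned tree and the variance of fitting $|P|$ means to $n$ fresh observations. Note that $1/n\le R^*\le C$.

Let $\ell=\max(L^{20},8k/\alpha)$. We assume $\ell\le n$, since the upper bounds in our theorems are otherwise trivial. Call a cell *large* if its volume is at least $\ell/n$.

The *trunk* is the greedy tree that splits exactly the large cells and ignores the constraint on estimation points. It depends only on the structure points and the seed, and its depth is at most $h=\lceil\alpha^{-1}\log n\rceil$. Let $A(x)$ be its leaf containing $x$.

Lemma 9 in the appendix provides an event $\mathcal G$, of probability at least $1-e^{-L^2}$, on which the covariates are regular. On $\mathcal G$ every child of a large cell contains at least $k$ estimation points. The tree then begins with the trunk, and
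$$\sum_iw_i(x)=1,\qquad 0\le w_i(x)\le k^{-1}\mathbb I\{i\notin S,\ X_i\in A(x)\}.\tag{1}$$

Cutting a pruning $P$ back to the trunk does not increase $|P|$, and it increases the squared bias by at most $C|P|\ell/n$. Hence
$$\mathbb E\min_{P\text{ a pruning of the trunk}}\Big\{\|f-\Pi_Pf\|^2+\frac{|P|}n\Big\}\le C\ell R^*.\tag{2}$$

Our first task is to control the noise. A point that is used for estimation in one tree shapes other trees, so the weights $W_i$ depend on the responses they multiply. The next result shows that this costs only a logarithm.

**Proposition 2.** *Fix the covariates and $x$. For the tree level forest and every integer $m\ge1$,*
$$\mathbb E\Big(\sum_iW_i\xi_i\Big)^2\le m\,\mathbb E\sum_iW_i^2+(m+1)2^{-m}.$$

*Proof.* Write $g=\sum_{J\subseteq\{1,\dots,n\}}g_J$ for the orthogonal Hoeffding decomposition of a function of $\xi_1,\dots,\xi_n$. Since $W_i$ does not depend on $\xi_i$, we have $(W_i)_J=0$ for $i\in J$. For $i\notin J$, the product $(W_i)_J\xi_i$ is a component with index set $J\cup\{i\}$. Each such index set arises from $|J|+1$ pairs $(i,J)$. Orthogonality and Cauchy–Schwarz give
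$$\mathbb E\Big(\sum_iW_i\xi_i\Big)^2\le\sum_{i,J}(|J|+1)\,\mathbb E(W_i)_J^2 .$$
The terms with $|J|<m$ contribute at most $m\,\mathbb E\sum_iW_i^2$.

For a single tree, $(w_i)_J=0$ unless $J\subseteq S$, which has probability $2^{-|J|}$. Cauchy–Schwarz in $(S,Z)$ therefore gives $\mathbb E(W_i)_J^2\le2^{-|J|}\mathbb E(w_i)_J^2$. Since $\sum_{i,J}\mathbb E(w_i)_J^2=\mathbb E\sum_iw_i^2\le1$, the remaining terms contribute at most $(m+1)2^{-m}$. ∎

The bias can be bounded one tree at a time.

**Proposition 3.** *For a single tree, $\mathbb E\big(\sum_iw_i(X)f(X_i)-f(X)\big)^2\le C\ell^2R^*/k$.*

*Proof.* On $\mathcal G$, Jensen's inequality and (1) bound the square by
$$k^{-1}\sum_{i\notin S,\ X_i\in A(X)}(f(X_i)-f(X))^2 .$$
The estimation points are independent of the trunk partition $P$. Given $P$, the expectation of this sum is at most
$$\frac{2n}k\sum_{A\in P}\mu(A)\int_A(f-f_A)^2\le\frac{2\ell}k\|f-\Pi_Pf\|^2 .$$
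The trunk refines each of its prunings, so (2) applies. The complement of $\mathcal G$ contributes $O(1/n)$. ∎

It remains to bound $\sum_iW_i^2$, which measures how much the leaves of two trees overlap. Call a split *strong* if $|\theta_s|>1$ and *weak* otherwise. The main step is to show that few weak splits use a coordinate that another tree also uses.

**Proposition 4.** *Suppose $\lambda\ge L^{16}$, and let*
$$\nu=C\,\frac{\log n\,\log(BL)}{\log\lambda}$$
*with $C$ sufficiently large. Fix $x$. Let $\gamma,\gamma'$ be the sequences of splits leading to $x$ in two trunks with independent $(S,Z)$ and $(S',Z')$. Each of the following holds with probability at least $1-n^{-5}$.*

*(a) At most $\nu$ weak splits of $\gamma$ use a coordinate that is also used by $\gamma'$.*

*(b) For a given set of at most $h$ coordinates, at most $\nu$ weak splits of $\gamma$ use a coordinate in that set.*

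*Proof.* Condition on everything except the noise, and assume that $\mathcal G$ holds. Primes refer to the second trunk.

We first assign a price to each candidate split. In a large cell $A$, let $\theta_j^*$ be the largest $|\theta_s|$ among the candidates in coordinate $j$. Let $t_A$ be the largest solution of
$$\sum_j\exp\big(-\tfrac12(t-\theta_j^*)_+^2\big)=L^8,$$
where the sum is over the candidate coordinates. Put $a_s=(t_A-|\theta_s|)_+$. Then
$$\sum_{s\text{ a candidate in }A}e^{-a_s^2/2}\le BL^8.\tag{3}$$
There are at least $\lambda\ge L^{16}$ coordinates, so $t_A\ge\sqrt{\log\lambda}$. Every weak split therefore has $a_s^2\ge\frac14\log\lambda$.

By Lemma 11, except with probability $4e^{-L^2}$, every split chosen by either trunk satisfies
$$|\zeta_s|\ge a_s-2L^{-2}\quad\text{and}\quad a_s\le CL.\tag{4}$$

Now fix two possible paths $\gamma,\gamma'$ whose prices are at most $CL$. Call a split *shared* if its coordinate is used by both paths. Let $u^2$ and $u'^2$ be the sums of the squared prices of the shared splits of $\gamma$ and of $\gamma'$. We bound the probability that (4) holds along both paths.

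Put $b_s=\frac23a_s$ for shared splits and $b_s=a_s$ for the others. For each of the at most $4^h$ choices of signs, let
$$v=\sum_{s\in\gamma}\pm b_s\psi_s+\sum_{s\in\gamma'}\pm b'_s\psi'_s .$$

The functions $\varphi_s$ along one path are orthonormal. If $s$ is not shared, then $\varphi_s$ integrates to zero along every line in its coordinate direction, and all functions of the other path are constant on these lines. Thus only shared splits contribute to the inner product between the two paths. By Lemma 9(b), passing to independent structure sets halves that inner product. Cauchy–Schwarz gives
$$\|v\|^2\le\sum_{s\in\gamma}b_s^2+\sum_{s\in\gamma'}b_s'^2+\tfrac49uu'+o(1).$$

If (4) holds, then $\sum_iv_i\xi_i\ge\sum b_sa_s+\sum b_s'a_s'-C$ for some choice of signs. We apply the exponential Markov inequality and Lemma 10. Each unshared split contributes minus half its squared price to the exponent. The shared splits contribute
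$$-\tfrac23(u^2+u'^2)+\tfrac29(u^2+u'^2+uu')\le-\tfrac13(u^2+u'^2).$$
When $u\le u'$, this is at most $-u^2/2-u'^2/6$. In that case the probability is at most
$$C\,4^h\,e^{-u'^2/6}\prod_{s\in\gamma}e^{-a_s^2/2}\prod_{s\in\gamma'\text{ not shared}}e^{-a_s'^2/2}.$$

We sum the two products, first over $\gamma'$ and then over $\gamma$. At each step of $\gamma'$, at most $hB$ candidates use a coordinate of $\gamma$, and (3) bounds the total weight of the rest. The sum is therefore at most $(BL^8+hB)^h(BL^8)^h$. The case $u'\le u$ is symmetric, so the actual paths satisfy
$$\mathbb P\big(\text{(4) holds and }\max(u,u')^2\ge y\big)\le(BL)^{Ch}e^{-y/6}.$$
If (a) fails, then $u^2\ge\frac\nu4\log\lambda$. Taking this value of $y$ proves (a).

For (b), use one path and $b_s=a_s$. The probability of (4) along that path is at most $C2^h\prod_se^{-a_s^2/2}$. If (b) fails, the factors belonging to the given coordinates have product at most $\lambda^{-\nu/8}$. The products of the other factors sum to at most $(BL^8+hB)^h$. ∎

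We can now prove the main result.

**Theorem 5.** *For every bounded $f$, every $\lambda\ge2$ and every leaf size $1\le k\le L$,*
$$R(\hat f^T)\le\Gamma R^*+\frac CM,\qquad\text{where}\qquad\Gamma=L^C(BL)^{C\log n/\log\lambda}.$$

Suppose that $D$ is at most polynomial in $n$ and $B$ is at most polylogarithmic. Then $\Gamma$ is polylogarithmic whenever $\lambda$ is at least a fixed positive power of $n$. It is $n^{o(1)}$ whenever $\lambda$ grows faster than every power of $\log n$.

*Proof.* If $\lambda<L^{16}$ then $\Gamma\ge Cn$ and there is nothing to prove. Otherwise take two independent trees as in Proposition 4. A point that is an estimation point for both is independent of both trunks. By (1),
$$\mathbb E\sum_iW_i(X)^2=\mathbb E\sum_iw_i(X)w_i'(X)\le n\,\mathbb E\,\mu(A(X)\cap A'(X))+e^{-L^2}.$$

For $s\in\gamma$, let $\rho_s\ge\alpha$ be the fraction of the volume that goes to the child containing $x$. The cell $A'(x)$ is unrestricted in every coordinate that $\gamma'$ does not use. On the event in Proposition 4(a),
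$$\mu(A(x)\cap A'(x))\le\mu(A(x))\,\mu(A'(x))\prod_{s\in\gamma\text{ shared}}\rho_s^{-1}\le\frac{\ell^2}{n^2}\,\alpha^{-\nu}\prod_{s\in\gamma\text{ strong}}\rho_s^{-1}.$$

The last product is $1$ if the path has no strong split. Otherwise it is at most the reciprocal volume of the cell that $x$ enters at its last strong split. Its integral over $x$ is therefore at most $1+2N$, where $N$ is the number of strong splits in the first trunk.

Let $P$ be any pruning of that trunk. It has $|P|-1$ splits. The vectors $\psi_s$ of the splits within a cell $A\in P$ are orthonormal and orthogonal to constants. By Bessel's inequality and Lemma 9(c), on $\mathcal G$,
$$N+1\le|P|+\sum_{A\in P}\ \sum_{i\in S,\,X_i\in A}(f(X_i)-f_A)^2\le C\big(L^2|P|+n\|f-\Pi_Pf\|^2\big).$$

Minimizing over $P$ and using (2), we obtain
$$\mathbb E\sum_iW_i(X)^2\le C\alpha^{-\nu}\ell^3L^2R^*.$$
The exceptional events contribute $O(n^{-4})$, which is absorbed because $R^*\ge1/n$.

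Proposition 2 with $m=\lceil2\log_2n\rceil$ now bounds the noise term. Proposition 3 and Jensen's inequality bound the bias term. Since $\ell=L^{20}$ and $\alpha^{-\nu}=(BL)^{C\log n/\log\lambda}$, the theorem follows. ∎

Any bound for a well pruned greedy tree thus passes to the unpruned forest. In the following example the forest attains, up to logarithms, the minimax rate for Lipschitz functions of $d$ variables. None of its parameters depends on $d$.

**Corollary 6.** *Use midpoint splits, $\lambda=D$, $k\le L$ and $M\ge n$, with $D$ between two fixed positive powers of $n$. Suppose $f$ depends on a fixed number $d$ of coordinates, and its partial derivatives in these are continuous, with absolute values between two fixed positive constants. Then*
$$R(\hat f^T)\le(\log n)^{O(1)}\,n^{-2/(d+2)}.$$

*Proof.* By Lemmas 9(d) and 11, except with probability $3e^{-L^2}$ all candidates in the trunk satisfy
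$$\langle\psi_s,\mathbf Y\rangle=\sqrt{n/2}\,\langle f,\varphi_s\rangle+O(L).\tag{5}$$
For a relevant coordinate, $|\langle f,\varphi_s\rangle|$ is comparable to $\sqrt{\mu(A)}$ times the length of the side being cut. For the other coordinates it is zero.

By induction on the depth, the tree cuts a relevant side comparable to the longest relevant side, until these sides have order $(L^{20}/n)^{1/(d+2)}$. Pruning there gives $R^*\le L^{O(1)}n^{-2/(d+2)}$. ∎

## 6 The price of a shared split

We now turn to the forest level algorithm, and allow it to be tuned with full knowledge of $f$.

**Theorem 7.** *(a) For every bounded $f$ there is a leaf size $k$ such that $R(\hat f^F)\le L^C\sqrt{R^*}$ for all $M$.*

*(b) Let $D=n$, use midpoint splits, and offer each cell an independent uniform set of $\lambda$ coordinates. There are regression functions with $|f|\le2$ for which*
$$\inf_{\lambda,\,k,\,M}R(\hat f^F)=n^{-1/2+o(1)},$$
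*while the tree level forest with $\lambda=D$, any $k\le L$ and any $M\ge n$ has $R(\hat f^T)\le n^{-1+o(1)}$.*

*Proof.* With a shared split, the weights are independent of the noise that they multiply. The infinite forest therefore has risk
$$\mathbb E\Big(\sum_iW_i(X)f(X_i)-f(X)\Big)^2+\mathbb E\sum_iW_i(X)^2,\tag{6}$$
and the same formula holds for a single tree.

For $k\ge L^{20}$, Proposition 3 and (1) bound the risk of a single tree, and hence of any forest, by $CkR^*+C/k$. Taking $k=\lceil\max(L^{20},(R^*)^{-1/2})\rceil$ proves (a).

*The function.* Let
$$r=\lceil\sqrt{\log n}\,\rceil,\qquad c_j=L^2\,2^{j/2}n^{-1/2},\qquad \chi_j(x)=\prod_{i\le j}\operatorname{sign}(x_i-\tfrac12).$$
Choose $p$ so that $q=2^{-p}$ lies in $[c_r,2c_r)$. Then $q=n^{-1/2+o(1)}$ and $r+p\le h$. Define
$$Q=\{x:\ x_{r+1},\dots,x_{r+p}>\tfrac12\},\qquad f=\sum_{j=1}^{r-1}c_j\chi_j+\chi_r\,\mathbb I_Q .$$
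Thus $\mu(Q)=q$, and $|f|=\mathbb I_Q+o(1)$ uniformly. The small terms guide a greedy tree toward $Q$, but only if it wastes very few splits.

*The upper bounds.* Let $\lambda=D$. In a cell obtained by cutting coordinates $1,\dots,j-1$ once each, where $j\le r$, only coordinate $j$ has $\langle f,\varphi_s\rangle\neq0$. Its main term in (5) has absolute value at least $L^2$, so it is chosen.

After these $r$ cuts, $f$ equals a constant plus $\pm\mathbb I_Q$ on each cell. In any subsequent cell meeting $Q$, each uncut coordinate among $r+1,\dots,r+p$ has a main term of absolute value at least $L^2/\sqrt2$. All other main terms vanish.

Except with probability $3e^{-L^2}$, the tree therefore has a pruning with $2^r(p+1)$ leaves on which $f$ is constant. Hence $R^*\le n^{-1+o(1)}$. Theorem 5 and part (a) give the two upper bounds.

For the lower bound it suffices to bound (6). Put $\delta=(\log n)^{-1/4}$. There are three cases.

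*Case 1: $k\ge4nq$.* With probability $1-o(1)$, the set $Q$ contains at most $2nq$ points and every leaf contains at least $4nq$ estimation points. At most half of the weight then lies in $Q$. The bias is at least $1/2-o(1)$ in absolute value throughout $Q$, so (6) is at least $q/5$.

In the remaining cases $k<4nq$, so $\ell\le n^{1/2+o(1)}$.

*Case 2: $\lambda\ge(1-\delta)D$.* Fix the data, $S$ and $x$. Let $A^*$ be the leaf of $x$ in the trunk that examines all coordinates. A random trunk reaches $A^*$ if the best coordinate is offered at each step, which has probability at least $(1-\delta)^h=n^{-o(1)}$.

On $\mathcal G$, the at most $\ell$ estimation points in $A^*$ therefore carry total weight at least $n^{-o(1)}$. By Cauchy–Schwarz,
$$\sum_iW_i^2\ge n^{-o(1)}/\ell\ge n^{-1/2-o(1)}.$$

*Case 3: $\lambda<(1-\delta)D$.* Fix $x\in Q$. Let $\nu_0=O(\log L)$ be the value of $\nu$ in Proposition 4 for $\lambda=\sqrt n$. Call a cell *unresolved* if at least two of the coordinates $1,\dots,r$ are uncut and at most $\nu_0$ of the coordinates $r+1,\dots,r+p$ are cut.

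We claim that $A(x)$ is unresolved with probability $1-o(1)$, uniformly in $x$. Given the claim, (1) shows that the expected weight of the points in $Q$ is at most
$$o(1)+(\ell/k)\,q\,2^{\nu_0}=o(1).$$
The expected squared bias is then at least $1-o(1)$ on $Q$, and (6) is at least $q/2$.

If $\lambda\le\sqrt n$, the probability that any of the first $r+p$ coordinates is offered along the path is at most $h^2/\sqrt n$, and the claim follows. So let $\lambda>\sqrt n$. By Proposition 4(b), we may assume that $\mathcal G$ holds and that at most $\nu_0$ weak splits on the path use the first $r+p$ coordinates.

Consider a large unresolved cell. The mean of $f^2$ on it is at most $n^{-1/2+o(1)}$, so Lemma 9(d) gives
$$\theta_s=\sqrt{n/2}\,\langle f,\varphi_s\rangle+o(1).$$
Let $j<j'\le r$ be its two smallest uncut coordinates. Each term of $f$ is either constant on the cell or odd in $x_j-\frac12$. Every split in a coordinate other than $j$ is therefore weak.

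Only the terms $c_i\chi_i$ with $i<j'$ contribute to the split in coordinate $j$. If $z$ earlier splits used coordinates outside $1,\dots,r$, the cell has depth at least $j'-2+z$. Since $\sum_{i<j'}c_i\le4c_{j'-1}$, this split has
$$|\theta_s|\le4L^2\,2^{-z/2}+o(1).$$
It is also weak once $z\ge4\log_2L+6$.

Splits of unresolved cells in coordinates $r+1,\dots,r+p$ are weak, so there are at most $\nu_0$ of them. The path thus stays unresolved as long as two of the first $r$ coordinates are uncut.

At each of the first $\lfloor r/2\rfloor$ steps, the smallest uncut coordinate is withheld with conditional probability greater than $\delta$. With probability $1-o(1)$ this happens at least $\delta r/4$ times, and each time the chosen split is weak. After these steps,
$$z\ge\delta r/4-\nu_0\ge4\log_2L+6 .$$
From then on every split of an unresolved cell is weak. At most $r/2+\nu_0\le r-2$ of the first $r$ coordinates are ever cut in the trunk, which proves the claim. ∎

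## 7 Discussion

Theorem 5 needs the number of features to grow. Some condition of this kind is necessary, by the counting argument of Lin and Jeon (2006).

**Proposition 8.** *Use midpoint splits, and let $f=0$, $k\le L$ and $D=o(\log n)$. Then $R^*=1/n$, but $R(\hat f^T)\ge n^{-o(1)}$.*

*Proof.* Fix the covariates and $x$, and let $\bar W_i$ be the mean of $W_i$ over the noise. Since $W_j$ does not depend on $\xi_j$, we have $\mathbb E[\xi_i\sum_jW_j\xi_j]=\bar W_i$. By Bessel's inequality the risk is at least $\mathbb E\sum_i\bar W_i^2$.

There are at most $\binom{h+D}D=n^{o(1)}$ possible cells $A(x)$, so their union contains $n^{o(1)}$ points in expectation. By (1) these points carry expected weight $1-o(1)$. Cauchy–Schwarz completes the proof. ∎

For $\lambda=D=(\log n)^a$, on the other hand, Theorem 5 gives $\Gamma=n^{C/a+o(1)}$. Polynomial rates for fully grown midpoint forests thus first become possible in polylogarithmic dimension.

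The assumptions on the candidates were used only in large cells. Theorem 5 therefore also covers the exact CART criterion on independent fair binary features, by offering the midpoint of every uncut coordinate and taking $\lambda=D-h$.

The results have limits. The proofs use independent uniform covariates and noise of constant variance. For exhaustive search over continuous thresholds ($B=n$), the bound is informative only when $\lambda$ is a large power of $n$. We enforce balance through $\alpha$, in place of the random search range of Denil et al. Proposition 2 relies on data splitting, so it does not apply to Breiman's original algorithm. Finally, the separation in Theorem 7 is a worst case, and it does not conflict with the small differences that Denil et al. measured.

## 8 Conclusion

Dividing the data afresh for each tree was introduced to make random forests tractable. We have shown that, when many features are examined, it also lets a fully grown forest compete with the best pruning of its trees for every bounded regression function. A shared division can replace that risk by its square root, however the leaf size and feature sampling are tuned. Whether the oracle inequality extends to dependent features, and whether $\Gamma$ can be reduced to a single logarithm, remain open.

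## A Technical results

**Lemma 9.** *Let $S,S'$ be independent structure sets, and let $\varepsilon=CL^{-9}$. There is an event $\mathcal G$, determined by the covariates, $S$ and $S'$, with probability at least $1-e^{-L^2}$ and the following property. Let $A$ be any box of volume at least $\alpha L^{20}/n$ that is restricted in at most $h$ coordinates, and let $s,s'$ be any $\alpha$-balanced splits of such boxes. On $\mathcal G$ the following hold, and they also hold with $S$ and $S'$ exchanged.*

*(a) The numbers of structure points and of estimation points in $A$ both lie within a factor $1\pm\varepsilon$ of $n\mu(A)/2$.*

*(b) We have $\|\psi_s\|_\infty\le CL^{-10}$, and*
$$|\langle\psi_s,\psi_{s'}\rangle-\langle\varphi_s,\varphi_{s'}\rangle|\le\varepsilon,\qquad|\langle\psi_s,\psi'_{s'}\rangle-\tfrac12\langle\varphi_s,\varphi_{s'}\rangle|\le\varepsilon .$$

*(c) We have $\sum_{i\in S,\,X_i\in A}(f(X_i)-f_A)^2\le C\big(n\int_A(f-f_A)^2+L^2\big)$.*

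*(d) If $s$ splits $A$, then*
$$\big|\theta_s-\sqrt{n/2}\,\langle f,\varphi_s\rangle\big|\le CL\Big(\frac1{\mu(A)}\int_Af^2\Big)^{1/2}+CL^{-8}.$$

*Proof.* Let $J$ be $S$, $S'$, one of their complements, or $S\cap S'$. Let $\pi_J\in\{\frac12,\frac14\}$ be its inclusion probability. Let $g$ be $1$, $f$ or $(f-b)^2$ with $|b|\le\|f\|_\infty$. We take $\mathcal G$ to be the event that
$$\Big|\sum_{i\in J,\,X_i\in U}g(X_i)-n\pi_J\int_Ug\Big|\le C\Big(L\Big(n\int_Ug^2\Big)^{1/2}+L^2\Big)\tag{7}$$
for all such $J,g$ and all boxes $U$ restricted in at most $2h+2$ coordinates.

When $b$ and the endpoints of $U$ are multiples of $n^{-3}$, there are $e^{O(L^2)}$ cases. Bernstein's inequality and a union bound handle these. Any other box lies between two grid boxes whose difference has volume $O(hn^{-3})$. By the same argument, every such difference contains $O(L^2)$ points. Rounding therefore changes (7) only by $O(L^2)$.

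Taking $g=1$ gives (a). It also shows that the two values of $\psi_s$ are $\sqrt{2/n}$ times those of $\varphi_s$, up to a factor $1+O(L^{-9})$.

For splits of boxes $A$ and $A'$, each inner product in (b) is a sum of four counts with coefficients $O(n^{-1}(\mu(A)\mu(A'))^{-1/2})$. Each count is taken in a box of volume at most $\min(\mu(A),\mu(A'))$, so (7) gives a total error $O(L^{-9})$. The first inner product counts points of $S$. The second counts points of $S\cap S'$, which accounts for the factor $\frac12$.

Part (c) follows from (7) with $b=f_A$, since $g^2\le Cg$. For (d), apply (7) with $g=f$ to the two children and multiply by the two values of $\psi_s$. ∎

In the remaining lemmas we condition on everything except the noise, and assume that $\mathcal G$ holds. All splits are splits of large cells.

**Lemma 10.** *If $v$ is a linear combination of vectors $\psi_s$ and $\psi_s'$ whose coefficients have absolute sum $O(L^2)$, then*
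$$\mathbb E\exp\Big(\sum_iv_i\xi_i\Big)=(1+o(1))\,e^{\|v\|^2/2}.$$
*Moreover, $\mathbb P(\pm\zeta_s\ge a)\ge cL^{-1}e^{-a^2/2}$ for either sign and all $0\le a\le L$.*

*Proof.* Near zero, $\log\mathbb Ee^{t\xi}=t^2/2+O(|t|^3)$. By Lemma 9(b), $\sum_i|v_i|^3\le\|v\|_\infty\|v\|^2=O(L^{-4})$. This proves the first claim.

For the second, tilt the law of the noise by $e^{a\zeta_s}$. The summands of $\zeta_s$ remain independent. Their sum has mean $a+O(L^{-8})$ and variance $1+O(L^{-9})$, and their third absolute central moments sum to $O(L^{-10})$.

By the Berry–Esseen theorem, the interval $[a,a+1/L]$ has tilted probability at least $c/L$. Undoing the tilt on this interval multiplies the probability by at least $ce^{-a^2/2}$. The other sign is treated in the same way. ∎

**Lemma 11.** *With probability at least $1-2e^{-L^2}$, the following hold in every large cell that can be reached by a sequence of candidate splits. Every candidate has $|\zeta_s|\le CL$. If $\lambda\ge L^{16}$, the candidate maximizing $|\theta_s+\zeta_s|$ also has $|\zeta_s|\ge a_s-2L^{-2}$.*

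*Proof.* There are at most $(2DB)^{h+1}=e^{O(L^2)}$ such cells and candidates. Each $\zeta_s$ is sub-Gaussian with a bounded constant, so a union bound proves the first claim.

For the second, fix a cell $A$. In each candidate coordinate $j$, select a split attaining $\theta_j^*$, and change the sign of its vector if necessary so that $\theta_s=\theta_j^*$. Write $\zeta_j$ and $a_j$ for its noise and its price. By the definition of $t_A$, we have $\sum_je^{-a_j^2/2}=L^8$. Discard the coordinates with $a_j>L$, which contribute at most $De^{-L^2/2}\le1$ to this sum.

Splits of $A$ in different coordinates have orthogonal functions $\varphi_s$. The selected vectors therefore have pairwise inner products at most $\varepsilon$ in absolute value. By Lemma 10 and the exponential Markov inequality, for $j\ne j'$,
$$\mathbb P(\zeta_j\ge a_j,\ \zeta_{j'}\ge a_{j'})\le2e^{-(a_j^2+a_{j'}^2)/2}.$$

Let $H$ be the number of $j$ with $\zeta_j\ge a_j$. The last bound and Lemma 10 give $\mathbb EH\ge cL^7$ and $\mathbb EH^2\le CL^{16}$. By the Paley–Zygmund inequality, there is an integer $m\ge cL^7$ with $\mathbb P(H\ge m)\ge cL^{-2}$.

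Let $G$ be the average of the $m$ largest values of $\zeta_j-a_j$. Then $\mathbb P(G\ge0)\ge cL^{-2}$. As a function of the noise, $G$ is a maximum of affine functions, so it is convex. Its squared Lipschitz constant is at most $1/m+\varepsilon\le CL^{-7}$.

A convex $\kappa$-Lipschitz function of independent standard Gaussian variables, or of independent uniformly bounded variables, differs from its median by more than $y$ with probability at most $4e^{-cy^2/\kappa^2}$. These are the Gaussian and Talagrand concentration inequalities (see Boucheron et al., 2013).

Take $y=L^{-2}$. Since $\mathbb P(G\ge0)\ge cL^{-2}$, the median of $G$ is at least $-L^{-2}$. Hence $G\ge-2L^{-2}$ except with probability $4e^{-cL^3}$, which is small enough for a union bound over the cells.

When $G\ge-2L^{-2}$, some $j$ has $\theta_j^*+\zeta_j\ge t_A-2L^{-2}$. The maximizing candidate then has $|\theta_s|+|\zeta_s|\ge t_A-2L^{-2}$, and so $|\zeta_s|\ge a_s-2L^{-2}$. ∎
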